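\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Deterministic Dimension-Free Oracle Complexity of\\ Linear Binary Robust Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many inner maximizations a deterministic method needs, uniformly over all dimensions, to solve the linear Binary Robust Least Squares (BRLS) problem to relative accuracy $\epsilon$. The method accesses the noise matrix through an exact inner oracle, and may shift the residual along the sum of the noise directions. Zhou and Chen gave a projected gradient algorithm with $O(\epsilon^{-2})$ oracle calls. For acute noise matrices, where the inner problem is supermodular, we prove that the optimal number of calls is $\Theta(\epsilon^{-3/4})$. The optimal number of parallel rounds is $\Theta(\epsilon^{-1/2})$, and one algorithm attains both bounds. For obtuse and for general noise matrices, both quantities are $\Theta(\epsilon^{-1})$. Thus supermodularity speeds up the outer minimization even when every inner maximization has unit cost. For the nonlinear acute problem with a Lipschitz Jacobian, $O(\epsilon^{-7/2})$ calls at linearized residuals give an $\epsilon$-stationary point in expectation, in place of $O(\epsilon^{-4})$ calls.
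\end{abstract}

\section{Introduction}

Unreliable labels, sensor faults and box-bounded noise all lead to least squares problems in which an adversary switches given disturbances on or off \cite{CK,ZC}. Zhou and Chen \cite{ZC} model them by the Binary Robust Least Squares problem
\begin{equation}\label{BRLS}
\min_{x\in\X}\max_{y\in\Y}\ \Theta(x,y):=\frac12\|F(x)-Cy\|^2. \tag{BRLS}
\end{equation}
Here $\X\subseteq\R^m$ is compact and convex, $F:\R^m\to\R^r$, $\Y=\{0,1\}^n$, and $C=(c_1,\dots,c_n)$ has nonzero columns. The problem is \emph{linear} if $F$ is affine. We write $\varphi(x)=\max_{y\in\Y}\Theta(x,y)$ and $\varphi^*=\min_{x\in\X}\varphi(x)$.

The matrix $C$ is \emph{acute} if $c_i^\top c_j\ge0$ for all $i\ne j$, and \emph{obtuse} if $c_i^\top c_j\le 0$ for all $i\neq j$. These conditions characterize supermodularity and submodularity of $\Theta(x,\cdot)$, respectively \cite{ZC}. In the acute case the inner problem is therefore solvable in polynomial time. Using it as a subsolver, the algorithms of \cite{ZC} need $O(\epsilon^{-2})$ inner maximizations in the linear case and $O(\epsilon^{-4})$ in the nonlinear case. Each of these is a submodular function minimization, so it is natural to ask how few are needed.

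\begin{definition}\label{def:oracle}
Let $h=C\one$. Given $(x,t)\in\X\times[-1,1]$, the \emph{inner oracle} returns an arbitrary
\[
y\in\arg\max_{y'\in\Y}\|F(x)-th-Cy'\|^2
\]
together with $Cy$. An \emph{oracle method} is a deterministic procedure that knows $\X$, $F$, $h$ and $C^\top C$, learns about $C$ otherwise only from this oracle, and outputs $\hat x\in\X$. Its computation between calls is unrestricted. A \emph{round} is a batch of calls chosen before any of them is answered. The output is \emph{$\epsilon$-optimal} if $\varphi(\hat x)\le(1+\epsilon)\varphi^*$.
\end{definition}

With an exact subsolver, the linear algorithm of \cite{ZC} is an oracle method that always takes $t=0$. A nonzero shift changes only the right-hand side of the inner problem, so the same subsolver handles it. One more call at $(\hat x,0)$ turns an $\epsilon$-optimal point into an $\epsilon\varphi^*$-global minimax point in the sense of \cite{ZC}.

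Linear BRLS is a smallest enclosing ball problem for the points $Cy$, with the center confined to $F(\X)$. For enclosing balls, $O(\epsilon^{-1})$ farthest-point calls suffice by Frank--Wolfe-type methods \cite{Clarkson}. This is the best dimension-free rate that we know of for this oracle in earlier work. Conditional gradient sliding \cite{LZ} reduces the number of gradient evaluations but keeps $O(\epsilon^{-1})$ calls. The linear rates of Frank--Wolfe variants on polytopes \cite{LJ}, like those of cutting-plane methods, depend on the geometry or the dimension. For arbitrary point sets, the classical construction of Nemirovski and Yudin \cite{NY} gives a lower bound of order $\epsilon^{-1}$. It uses the vertices of a simplex, and does not apply as it stands to the subset sums of acute or obtuse vectors.

We obtain the following results. In the first two, the bounds are uniform over $m,n,r$, and a round may contain any number of calls bounded in terms of $\epsilon$.
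\begin{enumerate}
\item For linear BRLS with acute $C$, an oracle method finds an $\epsilon$-optimal point with $O(\epsilon^{-3/4})$ calls in $O(\epsilon^{-1/2})$ rounds (Theorem~\ref{thm:upper}). Our main result is that no oracle method improves either order (Theorem~\ref{thm:lower}).
\item For linear BRLS with obtuse $C$, every oracle method needs $\Omega(\epsilon^{-1})$ rounds, and hence as many calls (Theorem~\ref{thm:obtuse}). This matches the upper bound for general $C$.
\item For acute $C$ and nonlinear $F$ with a Lipschitz Jacobian, $O(\epsilon^{-7/2})$ calls at linearized residuals suffice for the stationarity guarantee of \cite{ZC} (Corollary~\ref{cor:nonlinear}). We do not claim that this exponent is optimal.
\end{enumerate}

The algorithm combines Nesterov's smoothing and acceleration \cite{N1,N2}, the inexact models of Devolder, Glineur and Nesterov \cite{DGN}, and the known link between parametric submodular minimization and proximal problems \cite{Bach,CD,Hochbaum,Topkis}. The lower bounds hide directions in the manner of \cite{Nem,NY}. The new ingredient is a construction of \emph{decoys}. The acute instance is a chain of $K$ links, and each link is spread over many noise directions. Supermodular interactions force an oracle answer to involve only an $O(K^{-1/2})$ fraction of the current link. The adversary disconnects that fraction from the rest of the chain, so every link costs $\Omega(\sqrt K)$ calls. The error stays $\Omega(K^{-2})$ until all links have been passed.

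Section~\ref{sec:structure} establishes two properties of the oracle. Section~\ref{sec:acute} treats acute matrices, and Section~\ref{sec:obtuse} treats obtuse and general ones. Section~\ref{sec:conclusion} lists what remains open.

\section*{Notation}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The symbol $\one$ is the all-ones vector, $\one_S$ is the indicator of $S$, and $\vee,\wedge$ are the componentwise maximum and minimum. For functions on a finite probability space, $\ip gz=\E[gz]$ and $\|z\|^2=\ip zz$. Other unsubscripted norms are Euclidean. Put
\[
\psi(v)=\max_{y\in\Y}\tfrac12\|v-Cy\|^2,\qquad \Delta=\max_{y,y'\in\Y}\|Cy-Cy'\|.
\]
Then $\varphi=\psi\circ F$. The triangle inequality at a minimizer of $\varphi$ gives
\begin{equation}\label{eq:Delta}
\|h\|^2\le\Delta^2\le8\varphi^*.
\end{equation}

\section{Structural Properties of the Inner Oracle}\label{sec:structure}

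We first show that a few shifted calls give an accurate smooth model of $\psi$ when $C$ is acute. We then show how to build instances with a prescribed Gram matrix while a method is running.

\subsection{Shifted Calls and the Lov\'asz Extension}

Let $C$ be acute. Put $d_i=c_i^\top h>0$ and $\|z\|_d^2=\sum_id_iz_i^2$. Then $\sum_id_i=\|h\|^2\le\Delta^2$ and
\begin{equation}\label{eq:gram}
\|Cz\|^2=\|z\|_d^2-\sum_{i<j}c_i^\top c_j\,(z_i-z_j)^2\le\|z\|_d^2 .
\end{equation}
For $z\in[0,1]^n$ define
\[
\Lambda(v,z)=\tfrac12\|v\|^2-v^\top Cz+\tfrac12d^\top z-\tfrac12\sum_{i<j}c_i^\top c_j\,|z_i-z_j| .
\]
By \eqref{eq:gram}, $\Lambda(v,y)=\frac12\|v-Cy\|^2$ for binary $y$. The function $\Lambda(v,\cdot)$ is concave, and $\Lambda(v,z)=\int_0^1\Lambda(v,\one_{\{z>\theta\}})\,d\theta$. Thus it is the Lov\'asz extension used in \cite{ZC}, and its maximum is $\psi(v)$. For $\mu\ge0$ set
\[
\Lambda_\mu(v,z)=\Lambda(v,z)-\tfrac\mu2\|z\|_d^2,\qquad \psi_\mu(v)=\max_{z\in[0,1]^n}\Lambda_\mu(v,z).
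\]
Then $\psi_0=\psi$, and
\begin{equation}\label{eq:mu}
\psi_\mu\le\psi_{\mu'}\le\psi_\mu+\tfrac12(\mu-\mu')\Delta^2\qquad(0\le\mu'\le\mu).
\end{equation}

\begin{proposition}\label{prop:model}
Assume that $C$ is acute. Let $\mu\in(0,1]$, $x\in\X$ and $v=F(x)$. For $j\in[M]$, let $y_j$ be an oracle answer at $(x,t_j)$, where $t_j=-\mu(j-\frac12)/M$. Put $\bar z=\frac1M\sum_jy_j$ and $H=\Lambda_\mu(\cdot,\bar z)$. Then $H(v')-\frac12\|v'-C\bar z\|^2$ is constant in $v'$, and
\begin{equation}\label{eq:model}
H(v')\le\psi_\mu(v')\le H(v')+\frac{\|v'-v\|^2}{\mu}+\frac{\mu\Delta^2}{4M^2}\qquad\text{for all }v'\in\R^r .
\end{equation}
\end{proposition}

\begin{proof}
Only the last inequality needs proof. The vector $y_j$ maximizes $\Lambda(v,y)+t_jd^\top y$ over $\Y$. For $i<j$, compare $y_i$ with $y_i\vee y_j$ and $y_j$ with $y_i\wedge y_j$. Adding the two inequalities and using supermodularity gives
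\[
(t_i-t_j)\,d^\top(y_j-y_i\wedge y_j)\le0 .
\]
Hence $y_1\ge\dots\ge y_M$, and $y_j=\one_{\{\bar z\ge j/M\}}$.

Every $z$ in the grid $\{0,\frac1M,\dots,1\}^n$ satisfies
\[
\Lambda_\mu(v,z)=\frac1M\sum_{j=1}^M\Big[\Lambda(v,\one_{\{z\ge j/M\}})+t_jd^\top\one_{\{z\ge j/M\}}\Big],
\]
because $\sum_{j\le l}(j-\frac12)=l^2/2$. So $\bar z$ maximizes $\Lambda_\mu(v,\cdot)$ over the grid.

Round an arbitrary $z\in[0,1]^n$ to $\lfloor Mz+\theta\one\rfloor/M$, with $\theta$ uniform in $[0,1)$. This rounding is unbiased and preserves the order of the coordinates, so it preserves $\Lambda$ in expectation. Each coordinate has variance at most $1/(4M^2)$. Therefore
\[
\psi_\mu(v)\le\Lambda_\mu(v,\bar z)+\frac{\mu\Delta^2}{8M^2}.
\]
Strong concavity at the midpoint of $z$ and $\bar z$ gives
$\psi_\mu(v)\ge\frac12\Lambda_\mu(v,z)+\frac12\Lambda_\mu(v,\bar z)+\frac\mu8\|z-\bar z\|_d^2$. Combining these bounds with \eqref{eq:gram}, we get
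\begin{align*}
\Lambda_\mu(v',z)-H(v')&=\Lambda_\mu(v,z)-\Lambda_\mu(v,\bar z)-(v'-v)^\top C(z-\bar z)\\
&\le\frac{\mu\Delta^2}{4M^2}-\frac\mu4\|z-\bar z\|_d^2+\|v'-v\|\,\|z-\bar z\|_d
\le\frac{\mu\Delta^2}{4M^2}+\frac{\|v'-v\|^2}\mu .
\end{align*}
Maximizing over $z$ proves \eqref{eq:model}.
\end{proof}

\subsection{Instances with a Prescribed Gram Matrix}

Index the columns by a probability space $\Omega$ with $n$ points of positive mass, so that $\Y=\{0,1\}^\Omega$. Fix a set $\X$, a self-adjoint operator $\Sigma$ on $L^2(\Omega)$, and numbers $\eta,\Gamma>0$ and $\bar q$. A linear map $\Psi:L^2(\Omega)\to\R^m$ and a function $q\in L^2(\Omega)$ form an \emph{admissible pair} if
\[
\Psi\one=0,\qquad \Sigma-\Psi^*\Psi\succeq\eta I,\qquad \E q=\bar q,\qquad\|q\|^2\le2\eta\Gamma .
\]
For such a pair define
\begin{equation}\label{eq:J}
J(x,t,y)=\tfrac12\|x\|^2+\Gamma+x^\top\Psi y+\tfrac12\ip{y+t\one}{\Sigma(y+t\one)}-\ip q{y+t\one}.
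\end{equation}

An \emph{adversary} for a given budget of calls or rounds is a rule that answers every query $(x,t)$ with a triple $(y,a,b)\in\Y\times\R^m\times\R$. After seeing an output $\hat x$, it names an admissible pair. We require that, for every sequence of queries within the budget, each $y$ maximizes $J(x,t,\cdot)$ over $\Y$, and $a=\Psi y$, $b=\ip qy$.

\begin{proposition}\label{prop:realize}
Suppose that an adversary and an oracle method with the same budget are given. Then there is a play of the adversary, and a linear instance on $\X$ with
\[
c_i^\top c_j=\ip{\one_{\{i\}}}{\Sigma\one_{\{j\}}},\qquad \tfrac12\|F(x)-th-Cy\|^2=J(x,t,y),
\]
on which the method, given valid oracle answers, produces the queries and the output of that play.
\end{proposition}

\begin{proof}
For an admissible pair let $R=(\Sigma-\Psi^*\Psi)^{1/2}$. In $L^2(\Omega)\oplus\R$ put
\[
\tilde Ry=(Ry,0),\qquad \tilde f=\Big(R^{-1}q,\ \sqrt{2\Gamma-\|R^{-1}q\|^2}\Big).
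\]
For any linear isometry $O$ from this space onto $\R^{n+1}$, set $F(x)=(x,O\tilde f)$ and $Cy=(-\Psi y,O\tilde Ry)$. Expanding the squares gives both identities.

To run the method, we must announce $O\tilde f$ and $O\tilde R\one$ at the start, and $O\tilde Ry$ with each answer. The inner products
\[
\|\tilde f\|^2=2\Gamma,\qquad \ip{\tilde f}{\tilde Ry}=\ip qy,\qquad \ip{\tilde Ry}{\tilde Ry'}=\ip y{\Sigma y'}-(\Psi y)^\top\Psi y'
\]
are determined by the fixed data and the triples given so far. We announce, one at a time, any vectors of $\R^{n+1}$ with these inner products.

This is always possible. Every partial play is consistent with some admissible pair. For that pair, an isometry maps the earlier vectors to those already announced, since the Gram matrices agree. The image of the next vector is then a valid choice. At the end, equality of the Gram matrices supplies $O$ for the final pair.
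\end{proof}

\section{Supermodular BRLS}\label{sec:acute}

In this section $C$ is acute. We give the algorithm for affine $F$, prove that it is optimal, and then apply it to nonlinear $F$.

\subsection{An Accelerated Algorithm for the Linear Case}

Let $\operatorname{LS}(p)$ be a solution of the ordinary least squares problem $\min_{x\in\X}\|F(x)-p\|^2$. Each iteration of Algorithm~\ref{alg} uses one round of calls and one such problem.

\begin{algorithm}[h]
\caption{Accelerated Shift Algorithm for Linear BRLS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE an integer $K\ge5$.
\STATE $p_4\leftarrow0$, \ $x_4\leftarrow\bar x_4\leftarrow\operatorname{LS}(0)$;
\FOR{$k=5,\dots,K$}
\STATE $\theta_k\leftarrow3/(k+2)$, \ $\mu_k\leftarrow18/k^2$, \ $M_k\leftarrow\lceil\sqrt k\,\rceil$;
\STATE $\tilde x_k\leftarrow(1-\theta_k)x_{k-1}+\theta_k\bar x_{k-1}$;
\STATE for each $j\in[M_k]$, get $Cy_{k,j}$ from the oracle at $\big(\tilde x_k,-\mu_k(j-\frac12)/M_k\big)$;
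\STATE $p_k\leftarrow(1-\theta_k)p_{k-1}+\theta_kM_k^{-1}\sum_jCy_{k,j}$;
\STATE $\bar x_k\leftarrow\operatorname{LS}(p_k)$, \ $x_k\leftarrow(1-\theta_k)x_{k-1}+\theta_k\bar x_k$;
\ENDFOR
\RETURN $\hat x=x_K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $F$ be affine and $C$ acute. Algorithm~\ref{alg} makes at most $K\lceil\sqrt K\,\rceil$ calls in fewer than $K$ rounds, and
\[
\varphi(\hat x)\le\Big(1+\frac{328}{K^2}\Big)\varphi^* .
\]
\end{theorem}

\begin{proof}
Put $v_k=F(x_k)$, $\bar v_k=F(\bar x_k)$, $A_k=k(k+1)(k+2)$ and $\mu_4=18/16$. Let $a_4=A_4$, and let $a_k=A_k-A_{k-1}=\theta_kA_k$ for $k\ge5$. Let $H_4(v)=\frac12\|v\|^2$, and for $k\ge5$ let $H_k$ be the model of Proposition~\ref{prop:model} at iteration $k$. Then
\[
\Phi_k(v):=\sum_{j=4}^ka_jH_j(v)=\frac{A_k}2\|v-p_k\|^2+\text{const},
\]
so $\bar v_k$ minimizes $\Phi_k$ over the convex set $F(\X)$. Since every $H_j\le\psi$, we have $\Phi_k(\bar v_k)\le A_k\varphi^*$. We prove by induction that
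\begin{equation}\label{eq:ind}
A_k\psi_{\mu_k}(v_k)\le\Phi_k(\bar v_k)+256\,k\,\varphi^* .
\end{equation}

For $k=4$ we have $\|v_4\|^2\le2\varphi^*$. By \eqref{eq:Delta},
$\psi(v_4)\le\frac12(\|v_4\|+\Delta)^2\le H_4(v_4)+8\varphi^*$. As $A_4=120$, inequality \eqref{eq:ind} holds even with the error term $960\varphi^*$.

Let $k\ge5$. We have $v_k-F(\tilde x_k)=\theta_k(\bar v_k-\bar v_{k-1})$ and
\[
\frac{A_k\theta_k^2}{\mu_k}=\frac{k^3(k+1)}{2(k+2)}\le\frac{A_{k-1}}2 .
\]
Hence \eqref{eq:model} and the convexity of $H_k$ give
\[
A_k\psi_{\mu_k}(v_k)\le A_{k-1}H_k(v_{k-1})+a_kH_k(\bar v_k)+\frac{A_{k-1}}2\|\bar v_k-\bar v_{k-1}\|^2+\frac{A_k\mu_k\Delta^2}{4M_k^2}.
\]
By \eqref{eq:mu}, $H_k\le\psi_{\mu_{k-1}}+\frac12(\mu_{k-1}-\mu_k)\Delta^2$. By strong convexity,
\[
\Phi_{k-1}(\bar v_{k-1})+\frac{A_{k-1}}2\|\bar v_k-\bar v_{k-1}\|^2\le\Phi_{k-1}(\bar v_k).
\]
So the error term in \eqref{eq:ind} grows by at most $\Delta^2$ times
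\[
\frac{A_k\mu_k}{4M_k^2}+\frac{A_{k-1}(\mu_{k-1}-\mu_k)}2\le\frac{9(k+1)(k+2)}{2k^2}+\frac{9(k+1)(2k-1)}{k(k-1)}\le32 .
\]
The last bound holds because both fractions decrease in $k$ and their sum at $k=5$ is $31.86$. With \eqref{eq:Delta}, this proves \eqref{eq:ind}. Finally, by \eqref{eq:mu},
\[
\varphi(x_K)\le\psi_{\mu_K}(v_K)+\frac{9\Delta^2}{K^2}\le\Big(1+\frac{256+72}{K^2}\Big)\varphi^* .\qedhere
\]
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $N$ be a positive multiple of $4$, and let $Q\ge1$. Suppose that an oracle method always uses
\begin{enumerate}
\item[(i)] at most $N^3/4$ calls, or
\item[(ii)] at most $N^2-1$ rounds of at most $Q$ calls each.
\end{enumerate}
Then there are a linear instance with acute $C$ and valid oracle answers for which
\[
8\le\varphi^*\le9\qquad\text{and}\qquad\varphi(\hat x)-\varphi^*\ge\frac1{9216\,N^4}.
\]
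In particular, $\epsilon$-optimality requires $\Omega(\epsilon^{-3/4})$ calls and $\Omega(\epsilon^{-1/2})$ rounds.
\end{theorem}

We describe a family of instances, prove two lemmas, and then give the adversary. Throughout this subsection,
\[
K=N^2,\qquad M=N/4,\qquad \alpha=\frac1{192N^3}.
\]

\paragraph{The Gram matrix.}
Let $\Omega=[N]\times\{\pm1\}^K\times\{\pm1\}^K$ carry the uniform measure, and write its points as $(u,\tau,s)$. For $u<N$, let $\pi_0$ increase $u$ by one. For $l\in[K]$, let $\pi_l$ increase $u$ by one and flip $\tau_l$. With $w_0=\frac12$ and $w_l=\frac1{2K}$, define
\[
P_l(z)=\E\big[\one_{\{u<N\}}(z-z\circ\pi_l)_+\big],\qquad P=\sum_{l=0}^Kw_lP_l,\qquad V(g,z)=\ip gz-P(z).
\]
We use two facts about $z\in[0,1]^\Omega$.
\begin{enumerate}
\item[(a)] $V(g,z)=\int_0^1V(g,\one_{\{z>\theta\}})\,d\theta$.
\item[(b)] Averaging $z$ over any set of sign coordinates increases none of the $P_l$. Indeed, $P_l$ is convex and is invariant under flipping a sign coordinate.
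\end{enumerate}

Let $\mathcal L$ be the Laplacian with $\ip z{\mathcal Lz}=\sum_lw_l\E[\one_{\{u<N\}}(z-z\circ\pi_l)^2]$. Each $\pi_l$ is a bijection from $\{u<N\}$ onto $\{u>1\}$. Hence $0\preceq\mathcal L\preceq4I$, and for binary $y$,
\begin{equation}\label{eq:P}
P(y)=\tfrac12\ip y{\mathcal Ly}+\ip\zeta y,\qquad \zeta=\tfrac12\big(\one_{\{u=1\}}-\one_{\{u=N\}}\big).
\end{equation}
Set $\Sigma=6I-\mathcal L$. Its off-diagonal entries are nonnegative, so the resulting matrix $C$ is acute. Also $\Sigma\succeq2I$ and $\Sigma\one=6\cdot\one$.

\paragraph{The feasible set.}
The variable $x$ has blocks $x_k$ and $x_{k,i}$, for $k\in[K]$ and $i\in[M]$. Each block has dimension $T+2$, where $T=KM$ in case (i) and $T=KQ$ in case (ii). Let
\[
\X=\big\{x:\ \|x_k\|\le2\alpha,\ \ \|x_{k,i}\|\le2\alpha/\sqrt M\ \text{ for all }k,i\big\}.
\]
The adversary will choose a unit vector $e_k$ or $e_{k,i}$ in each block. These define numbers in $[-1,1]$ by
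\[
\xi_0=1,\qquad \xi_k=\frac{e_k^\top x_k}{2\alpha},\qquad \xi_{k,i}=\frac{\sqrt M\,e_{k,i}^\top x_{k,i}}{2\alpha}.
\]

\paragraph{Links and decoys.}
The \emph{$k$-history} of a point is $(u,\tau_1,\dots,\tau_{k-1},s_1,\dots,s_{k-1})$. For each $k$ the adversary will choose:
\begin{itemize}
\item disjoint sets $D_{k,1},\dots,D_{k,M}$ of $k$-histories, the decoys, each of probability at most $1/(2M)$;
\item functions $\beta_{k,i}$ of the $k$-history with $|\beta_{k,i}|=\one_{D_{k,i}}$.
\end{itemize}
Let $L_k$ be the set of remaining $k$-histories, so that $\Pr(L_k)\ge\frac12$. Put $\beta_k=\lambda_ks_k\one_{L_k}$, where $\lambda_k\in(0,1]$ is fixed in Lemma~\ref{lem:gap}. Define
\begin{equation}\label{eq:g}
g_x=\alpha\sum_{k=1}^K\tau_k\Big[\beta_k(\xi_{k-1}-\xi_k)+\sum_{i=1}^M\beta_{k,i}(\xi_{k-1}-\xi_{k,i})\Big].
\end{equation}
Thus $L_k$ links $\xi_{k-1}$ to $\xi_k$, while a decoy links $\xi_{k-1}$ to a variable that occurs nowhere else.

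The $k$th bracket does not depend on $\tau_k,\dots,\tau_K$. So the $K$ summands have mean zero and are orthogonal. Define $\Psi$ by $\Psi^*x=g_x-g_0$. Then $\Psi\one=0$, and $(a-b)^2\le2a^2+2b^2$ gives
\[
\|\Psi^*x\|^2\le\alpha^2\Big(4\sum_{k=1}^K\xi_k^2+\frac1M\sum_{k,i}\xi_{k,i}^2\Big)\le\|x\|^2 .
\]
Let $q=3+\zeta-g_0$, so that $\E q=3$ and $\|q\|\le4$. The pair $(\Psi,q)$ is admissible for $\eta=1$, $\Gamma=8$, $\bar q=3$. By \eqref{eq:J} and \eqref{eq:P},
\begin{equation}\label{eq:Jacute}
J(x,t,y)=\tfrac12\|x\|^2+8+3t^2-3t+V(g_x+6t,\,y).
\end{equation}

The first lemma shows that the chain forces an error wherever the decoys lie.

\begin{lemma}\label{lem:gap}
Each $\lambda_k\in(0,1]$ can be chosen, depending only on $k$ and $L_k$, so that $8\le\varphi^*\le9$ and every $x\in\X$ with $\xi_K=0$ satisfies $\varphi(x)-\varphi^*\ge1/(9216N^4)$.
\end{lemma}

\begin{proof}
Let $z^*$ be the truncation to $[0,1]$ of
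\[
\frac1{3N}\Big(u+N+\frac12\sum_{l=1}^Ks_l\tau_l\Big).
\]
No map $\pi_l$ decreases this expression, so $P(z^*)=0$. Flipping $\tau_k$ and $s_k$ together preserves $z^*$ and $\beta_{k,i}$. Hence $\ip{\tau_k\beta_{k,i}}{z^*}=0$.

Changing $s_k\tau_k$ from $-1$ to $1$ never decreases $z^*$. It increases $z^*$ by exactly $1/(3N)$ if $|\sum_{l\ne k}s_l\tau_l|\le2N-1$. By Chebyshev's inequality, this condition fails with probability at most $K/(4N^2)=\frac14$. Therefore
\[
\ip{\tau_ks_k\one_{L_k}}{z^*}\ge\Big(\frac12-\frac14\Big)\frac1{6N}=\frac1{24N}.
\]
Choose $\lambda_k$ so that $\ip{\tau_k\beta_k}{z^*}=1/(24N)$. Then the sum over $k$ telescopes, and
\[
V(g_x,z^*)=\frac{\alpha(1-\xi_K)}{24N}.
\]
By (a) and \eqref{eq:Jacute}, $\varphi(x)\ge8+\alpha/(24N)$ whenever $\xi_K=0$.

Now let $x^*$ have blocks $2\alpha e_k$ and $2\alpha e_{k,i}/\sqrt M$. All the numbers $\xi$ equal $1$ there, so $g_{x^*}=0$. Thus
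\[
\varphi(x^*)=8+\tfrac12\|x^*\|^2=8+4\alpha^2K=8+\frac\alpha{48N}.
\]
The difference of the two values is $\alpha/(48N)=1/(9216N^4)$. Taking $y=0$ shows that $\varphi^*\ge8$.
\end{proof}

The second lemma answers one call at the cost of one decoy. The answer stays optimal however the undecided histories $U$ are assigned later.

\begin{lemma}\label{lem:decoy}
Fix $k\in[K]$, numbers $t,\xi\in[-1,1]$ and a set $U$ of $k$-histories. Let $g=\alpha\sum_{l\le k}\tau_l\gamma_l$ with $|\gamma_l|\le2$. Assume that $\gamma_l$ depends only on the $l$-history and $s_l$ for $l<k$, and that $\gamma_k$ depends only on the $k$-history and vanishes on $U$. Call $b$ a \emph{completion} if it is a function of the $k$-history and $s_k$ with $|b|\le\one_U$.

Then there are a binary function $y$ of the $k$-history and $\tau_k$, a set $D\subseteq U$, and $\beta:D\to\{\pm1\}$ such that:
\begin{enumerate}
\item[(1)] $y$ does not depend on $\tau_k$ on $U\setminus D$;
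\item[(2)] $y$ maximizes $V_b:=V(g+\alpha\xi\tau_kb+6t,\,\cdot\,)$ over $\Y$ for every completion $b$ that equals $\beta$ on $D$;
\item[(3)] $\Pr(D)\le2/N=1/(2M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Maximize $V_b(y)$ jointly over the functions $b$ of the $k$-history with $|b|=\one_U$ and the binary functions $y$ of the $k$-history and $\tau_k$. Let $(b^*,y)$ be a maximizer, with value $V^*$. Let $S$ be the set of $k$-histories at which $y$ depends on $\tau_k$. Set $D=S\cap U$ and $\beta=b^*|_D$. Then (1) holds.

\textbf{Optimality.} We claim that
\begin{equation}\label{eq:dominate}
V_b(z)\le V^*\qquad\text{for every completion $b$ and every }z\in[0,1]^\Omega .
\end{equation}
By (b), we may assume that $z$ does not depend on $\tau_l,s_l$ for $l>k$. The maps $\pi_l$ preserve $s_k$, and $g$ does not depend on $s_k$. So $V_b(z)$ is the mean of the two values obtained by fixing $s_k=1$ or $s_k=-1$ in both $b$ and $z$. Each of these values is at most $V^*$, by (a) and because $V_b$ is affine in $b$. This proves \eqref{eq:dominate}.

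If $b=\beta$ on $D$, then $b-b^*$ is supported on $U\setminus D$. By (1), $\ip{\tau_k(b-b^*)}y=0$. Hence $V_b(y)=V^*$, which proves (2).

\textbf{Size.} Put $g'=g+\alpha\xi\tau_kb^*$. It is a sum of $k$ orthogonal functions of mean zero, each bounded by $2\alpha$. Thus $\|g'\|\le2\alpha N$. Comparison with the two constant functions gives $V^*\ge\max\{0,6t\}\ge6t\,\E y$. It follows that
\begin{equation}\label{eq:P0}
\tfrac12P_0(y)\le P(y)\le\ip{g'}{y}=\ip{g'}{y-\tfrac12}\le\alpha N .
\end{equation}

Next, let $\bar y$ be the average of $y$ over $\tau_k$. Only the $k$th summand of $g'$ depends on $\tau_k$, and $|y-\bar y|\le\frac12$. So \eqref{eq:dominate} gives
\[
P(y)-P(\bar y)\le\ip{g'}{y-\bar y}\le\alpha .
\]
Let $A$ be the probability that a $k$-history lies in $S$, has $u<N$, and stays in $S$ when $u$ is increased by one. For such a pair of histories, $\bar y=\frac12$ at both, so the pair contributes nothing to $P_0(\bar y)$ or $P_k(\bar y)$. For $y$, its contribution averaged over $\tau_k$ is $\frac12$ to one of the two penalties. This penalty is $P_k$ if the two functions of $\tau_k$ coincide, and $P_0$ otherwise. By convexity, no other contribution to $P$ is larger for $\bar y$ than for $y$. Hence $P(y)-P(\bar y)\ge A/(4K)$, and
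\begin{equation}\label{eq:A}
A\le4K\alpha .
\end{equation}

Finally, fix the signs in the $k$-history, and split the values of $u$ that lie in $S$ into maximal runs of consecutive integers. The number of these values is the number of adjacent pairs plus the number of runs.

Suppose that one run ends at $u_1$ and the next begins at $u_2$. Consider the two sequences $u\mapsto y$ obtained by fixing $\tau_k=\pm1$. They differ at $u_1$ and at $u_2$, and agree at $u_1+1$. If the common value is $0$, one of them drops from $1$ to $0$ just after $u_1$. If it is $1$, one of them drops between $u_1+1$ and $u_2$. So the number of runs is at most one more than the total number of drops, whose expectation is $2NP_0(y)$. By \eqref{eq:P0} and \eqref{eq:A},
\[
\Pr(S)\le A+\frac1N+2P_0(y)\le\frac1{48N}+\frac1N+\frac1{48N^2}\le\frac2N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
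By Proposition~\ref{prop:realize} and Lemma~\ref{lem:gap}, it suffices to give an adversary for which $\xi_K=0$ at $\hat x$. Whenever the adversary chooses a vector $e_k$ or $e_{k,i}$, it makes that vector orthogonal to the corresponding block of every query received so far. It chooses $e_K$ last, orthogonal also to the corresponding block of $\hat x$. The block dimension $T+2$ permits this.

\textbf{Case (i).} We may assume that there are exactly $KM$ calls. Label them by the pairs $(k,i)$ in lexicographic order. The adversary chooses $e_{k,i}$, $D_{k,i}$ and $\beta_{k,i}$ on receiving call $(k,i)$. After answering call $(k,M)$, it fixes $L_k$ and $\lambda_k$, and also $e_k$ if $k<K$.

Let $(x,t)$ be call $(k,i)$. By the orthogonality rule, at this $x$ we will have $\xi_l=0$ for $l\ge k$ and $\xi_{l,j}=0$ for $(l,j)\ge(k,i)$. So, whatever is chosen later, \eqref{eq:g} takes the form
\[
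g_x=g+\alpha\xi_{k-1}\tau_kb,\qquad b=\beta_k+\sum_{j\ge i}\beta_{k,j}.
\]
Here $g$ and $\xi_{k-1}$ are already known. Let $U$ be the complement of $\bigcup_{j<i}D_{k,j}$. Then $g$ satisfies the hypotheses of Lemma~\ref{lem:decoy}, and $b$ will be a completion. Apply that lemma, set $D_{k,i}=D$, let $\beta_{k,i}$ be $\beta$ extended by zero, and answer with $y$. By (3) this decoy is allowed. By (2) and \eqref{eq:Jacute}, $y$ is a maximizer in the final instance.

The adversary must also report $\Psi y$ and $\ip qy$. These are determined by the affine function $x'\mapsto\ip{g_{x'}}y$. The summands of \eqref{eq:g} with index $l>k$ contribute nothing to it, since $y$ does not depend on $\tau_l$. The terms containing $\beta_k$, or $\beta_{k,j}$ with $j>i$, are supported on $U\setminus D$ and contribute nothing by (1). All other terms involve only choices already made.

\textbf{Case (ii).} Take all decoys empty, which fixes every $\beta_k$ in advance. The vectors $e_{k,i}$ play no role. Choose $e_k$ on receiving round $k\le K-1$. At each query of this round, $\xi_l=0$ for $l\ge k$. So $g_x$ is known and does not depend on $\tau_l,s_l$ for $l>k$. By (a) and (b), some binary maximizer $y$ does not depend on these signs either. Then $\ip{g_{x'}}y$ involves only $e_1,\dots,e_k$, and the adversary can answer with $y$.
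\end{proof}

\begin{remark}
In these instances $\X$ has diameter at most $1$, and $\|\nabla_x\Theta\|=\|x+\Psi y\|\le2$. The lower bound therefore also holds for the additive accuracy used in \cite{ZC}, with bounded diameter and Lipschitz constant. For additive accuracy $\epsilon$, Algorithm~\ref{alg} makes $O(1+(\varphi^*/\epsilon)^{3/4})$ calls, so its constant depends on $\varphi^*$ instead of those two quantities. In case (i) we have $m=O(N^6)$ and $n=N4^{N^2}$. The theorem does not exclude bounds that grow with the dimensions, or faster methods that read the columns of $C$ directly.
\end{remark}

\subsection{The Nonlinear Case}

Suppose that $F$ has a Lipschitz Jacobian on $\X$. Then $\varphi$ is $\ell$-weakly convex on $\X$ for some $\ell>0$. As in \cite{ZC}, we measure stationarity by the gradient of the Moreau envelope
\[
\varphi_{1/(2\ell)}(x)=\min_{w\in\X}\big\{\varphi(w)+\ell\|w-x\|^2\big\}.
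\]
We use Algorithm~\ref{alg} inside the inexact prox-linear method, whose analysis is standard \cite{DP}.

\begin{corollary}\label{cor:nonlinear}
Let $C$ be acute, and let $F$ have a Lipschitz Jacobian on $\X$. A random point $\hat x$ with $\E\|\nabla\varphi_{1/(2\ell)}(\hat x)\|\le\epsilon$ can be found with $O(\epsilon^{-7/2})$ inner maximizations at shifted linearized residuals and $O(\epsilon^{-3})$ linear least squares solves over $\X$. The constants depend on the instance.
\end{corollary}

\begin{proof}
The function $\psi$ is Lipschitz on bounded sets. Hence there is $\bar\ell\ge\ell$ such that, for all $x,w\in\X$,
\[
G_x(w):=\psi\big(F(x)+F'(x)(w-x)\big)+\tfrac{\bar\ell}2\|w-x\|^2
\]
satisfies $\varphi(w)\le G_x(w)\le\varphi(w)+\bar\ell\|w-x\|^2$. This is the value function of an acute linear instance: append $\sqrt{\bar\ell}\,(w-x)$ to the residual and zero rows to $C$. Its minimum is at most $B:=\max_\X\varphi$. Let $\delta=\epsilon^2/(128\bar\ell)$. Given $x_k$, Theorem~\ref{thm:upper} yields $x_{k+1}$ with $G_{x_k}(x_{k+1})\le\min_\X G_{x_k}+\delta$, using $O(\epsilon^{-3/2})$ calls and $O(\epsilon^{-1})$ solves.

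Let $w$ be the proximal point of $x_k$ and $\rho=\|w-x_k\|$. Then $\varphi(w)\le\varphi(x_k)-\ell\rho^2$ and $\|\nabla\varphi_{1/(2\ell)}(x_k)\|=2\ell\rho$. Evaluate $G_{x_k}$ at $x_k+\theta(w-x_k)$ with $\theta=\ell/(4\bar\ell)$. Weak convexity gives
\[
\varphi(x_{k+1})\le\varphi(x_k)-\tfrac12\theta\ell\rho^2+\bar\ell\theta^2\rho^2+\delta=\varphi(x_k)-\frac{\|\nabla\varphi_{1/(2\ell)}(x_k)\|^2}{64\bar\ell}+\delta .
\]
Summing over $\lceil128\bar\ell B/\epsilon^2\rceil$ steps shows that the mean squared gradient norm is at most $\epsilon^2$. Output one of these iterates uniformly at random.
\end{proof}

\section{Non-Supermodular BRLS}\label{sec:obtuse}

We now show that the gain over $\epsilon^{-1}$ disappears for obtuse matrices, even though the oracle is exact. We then record the matching upper bound.

\subsection{A Lower Bound for the Submodular Linear Case}

We construct an obtuse instance whose relevant worst-case patterns form a simplex. Let $\Omega=\{0,1\}^N$, with independent coordinates and $\Pr(\omega_j=1)=\frac13$. Put $\chi_j=(3\omega_j-1)/\sqrt2$. The products $\chi_S=\prod_{j\in S}\chi_j$ form an orthonormal basis of $L^2(\Omega)$. For binary $y$, let $\delta(y)=\sum_{|S|>1}\ip y{\chi_S}^2$. We use the following biased form of the Friedgut--Kalai--Naor theorem \cite{FKN}.

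\begin{theorem}[\cite{Nayar}, Theorem 2, with bias $1/3$]\label{thm:FKN}
There is an absolute constant $\delta_0>0$ such that every binary $y$ with $\delta(y)\le\delta_0$ satisfies $\|y-\E y-\ip y{\chi_j}\chi_j\|^2\le4\delta(y)$ for some $j\in[N]$.
\end{theorem}

Let $B_0=\max\{16,1/\delta_0\}$. Rounding the approximating function shows that every binary $y$ differs from one of the functions $0,1,\omega_j,1-\omega_j$ with probability at most $B_0\delta(y)$.

Let $W$ be the Markov operator that acts independently on the coordinates, sending $1$ to $0$ and sending $0$ to a uniform bit. It is self-adjoint, and $W\chi_S=(-\frac12)^{|S|}\chi_S$. The next lemma follows Friedgut's stability argument for intersecting families \cite{Friedgut}.

\begin{lemma}\label{lem:stable}
Let $J_0(y)=\frac14\E y-\frac12\ip y{Wy}$ and $\kappa=1/(48B_0)$. Then $J_0(\omega_j)=\frac1{12}$ for all $j$, and every binary $y$ satisfies
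\[
J_0(y)\le\tfrac1{12}-\kappa\min_j\Pr(y\ne\omega_j).
\]
\end{lemma}

\begin{proof}
The first claim holds because $\ip{\omega_j}{W\omega_j}=0$. Put $\nu=\E y$ and $\delta=\delta(y)$. The eigenvalues of $W$ give $\ip y{Wy}\ge\nu^2-\frac12(\nu-\nu^2-\delta)-\frac18\delta$. Hence
\[
\tfrac1{12}-J_0(y)\ge\tfrac34\big(\nu-\tfrac13\big)^2+\tfrac3{16}\delta .
\]
If $\Pr(y\ne\omega_j)\le B_0\delta$ for some $j$, the claim follows. Otherwise $y$ is within $B_0\delta$ of a binary function of mean $0$, $1$ or $\frac23$, so $|\nu-\frac13|\ge\frac13-B_0\delta$. Then $B_0\delta\ge\frac16$ or $|\nu-\frac13|\ge\frac16$. In both cases the right-hand side is at least $\kappa$.
\end{proof}

\begin{theorem}\label{thm:obtuse}
Suppose that an oracle method always uses at most $N-1$ rounds of at most $Q$ calls each. Then there are a linear instance with obtuse $C$ and valid oracle answers for which
\[
\varphi(\hat x)\ge\Big(1+\frac{\kappa^2}{11N}\Big)\varphi^*>0 .
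\]
\end{theorem}

\begin{proof}
Let $\eta=\kappa/2$, $\Gamma=1/\kappa$ and $\Sigma=(1+\eta)I-W$. The off-diagonal entries of $\Sigma$ are nonpositive, so $C$ will be obtuse. Let $q$ be the constant $\frac14+\frac\eta2$. Let $\X$ be the ball of radius $\rho=\kappa/(3\sqrt N)$ about the origin in $\R^{N(Q+1)}$. For orthonormal vectors $e_1,\dots,e_N$, put $\Psi y=\sum_j\ip{\chi_j}ye_j$. The operator $\Sigma-\Psi^*\Psi$ is diagonal in the basis $\chi_S$, with eigenvalues at least $\eta$. So the pair $(\Psi,q)$ is admissible.

By \eqref{eq:J},
\[
J(x,t,y)=\tfrac12\|x\|^2+\Gamma+\tfrac12\eta t^2-qt+J_0(y)+\ip gy,\qquad g=\eta t+\sum_j(e_j^\top x)\chi_j .
\]
Pointwise, $|g|\le\eta+\rho\sqrt{2N}\le\kappa$. By Lemma~\ref{lem:stable}, replacing $y$ by a nearest $\omega_j$ does not decrease $J$. Since $\Psi\omega_j=\frac{\sqrt2}3e_j$, the function $\omega_j$ maximizes $J(x,t,\cdot)$ whenever $j$ maximizes $e_j^\top x$. In particular,
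\[
\varphi(x)=\Gamma+\frac1{12}+\frac12\|x\|^2+\frac{\sqrt2}3\max_je_j^\top x .
\]

The rest is the classical resisting oracle \cite{NY}. On receiving round $i$, choose $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to all queries so far. The later vectors will be orthogonal to these queries too. So each query of round $i$ has a maximizing index $j\le i$, and the adversary answers with $\omega_j$. Choose $e_N$ in the same way, orthogonal also to $\hat x$. Then $\varphi(\hat x)\ge\Gamma+\frac1{12}$. On the other hand, the point $-\rho N^{-1/2}\sum_je_j$ gives
\[
\varphi^*\le\Gamma+\frac1{12}+\frac{\kappa^2}{18N}-\frac{\sqrt2\,\kappa}{9N}\le\Gamma+\frac1{12}-\frac\kappa{10N}.
\]
Since $\Gamma\le\varphi^*\le1.1/\kappa$, Proposition~\ref{prop:realize} finishes the proof.
\end{proof}

\subsection{General Noise Matrices}

The $O(\epsilon^{-1})$ rate is known for enclosing balls \cite{Clarkson}. For completeness, we derive it in the present model.

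\begin{proposition}
Let $F$ be affine and $C$ arbitrary. Run Algorithm~\ref{alg} with $M_k=1$ and with the single call made at $(\tilde x_k,0)$. Then $\varphi(\hat x)\le(1+61/K)\varphi^*$.
\end{proposition}

\begin{proof}
Let $y$ be the answer at $v=F(\tilde x_k)$, and put $H(v')=\frac12\|v'-Cy\|^2$. For every $\mu>0$,
\[
H(v')\le\psi(v')\le H(v')+\Delta\|v'-v\|\le H(v')+\frac{\|v'-v\|^2}\mu+\frac{\mu\Delta^2}4 .
\]
This is \eqref{eq:model} with $M=1$ and with $\psi$ in place of $\psi_\mu$. Repeat the induction in Theorem~\ref{thm:upper} with $\psi$ throughout. The error term starts at $960\varphi^*$ and grows by $A_k\mu_k\Delta^2/4\le61k\varphi^*$ at step $k$. Its final value is at most $(960+61K(K-4))\varphi^*\le61K^2\varphi^*$. Dividing by $A_K\ge K^3$ gives the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For deterministic dimension-free oracle methods, the $O(\epsilon^{-2})$ bound for linear BRLS can be lowered to order $\epsilon^{-3/4}$ for acute matrices and to order $\epsilon^{-1}$ for obtuse or general matrices, and no further. Three questions remain open in the acute case. The first is whether randomization reduces the number of calls, since our decoys are chosen adaptively. The second is whether $O(\epsilon^{-3/4})$ calls suffice without shifts. The third is whether the lower bound holds with a number of columns polynomial in $1/\epsilon$.

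\end{document}
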